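\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Exact Tractability Threshold of $L_2$-$L_p$ Minimization\\ with a Given Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well $\|Ax-b\|_2^2+\lambda\|x\|_p^p$, $0\le p<1$, can be minimized in polynomial time when $A^TA$ has condition number at most $\kappa$, as is assumed in the statistical theory of bridge estimators. A deterministic algorithm reaches the global optimal value if the penalty on its output is divided by $\kappa^{1-p}$. For every $\kappa>1$ and every smaller divisor, the task is strongly NP-hard. The same sharp threshold, suitably stated, holds for general concave penalties. For subset selection, $\lceil\kappa k\rceil$ variables suffice to match the best fit with $k$ variables, while doing so with $(\kappa-\delta)k$ variables is strongly NP-hard. This proves the condition number conjecture of Axiotis and Sviridenko from P$\ne$NP, with the optimal constant. We also show that the best approximation ratio for the $L_2$-$L_p$ objective is of order $\kappa^{(1-p)/(2-p)}$, and that for $0<p<1$ it is strongly NP-hard to decide whether a nonzero local minimizer exists.
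\end{abstract}

\noindent{\bf Keywords.} Nonconvex optimization, bridge estimator, subset selection, condition number, hardness of approximation.

\section{Introduction}

This paper is about the $L_2$-$L_p$ problem
\begin{equation}\label{pp}
\mbox{Minimize}_x\quad f_p(x):=\|Ax-b\|_2^2+\lambda\|x\|_p^p,
\end{equation}
with $A\in R^{m\times n}$, $b\in R^m$, $\lambda>0$ and $0\le p<1$. For $p=0$ the penalty counts nonzero entries, and (\ref{pp}) is the Lagrangian form of subset selection:
\begin{equation}\label{bss}
\mbox{Minimize}_x\quad \|Ax-b\|_2^2\qquad\mbox{subject to}\quad \|x\|_0\le k.
\end{equation}

Chen, Ge, Wang and Ye \cite{CGWY} proved that (\ref{pp}) and its smoothed version are strongly NP-hard. They concluded that passing from $L_0$ to $L_p$ gives no significant worst-case advantage. They proposed to look instead for a local minimizer that improves on $x=0$, and expected a good method to find one. Later work gave additive inapproximability for general concave penalties \cite{CGWWYY,CYW} and strong inapproximability for variable selection \cite{FKT}.

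These results do not control the conditioning of $A$, and the matrices $A^TA$ in \cite{CGWY} are singular. In contrast, the statistical model for bridge estimators \cite{HHM}, which is adopted in \cite[Section 4]{CGWY}, assumes a constant bound on
\[
\kappa(A):=\lambda_{\max}(A^TA)/\lambda_{\min}(A^TA).
\]
Problem (\ref{pp}) is separable when $\kappa(A)=1$ and convex when $p=1$. We ask what can be computed between these two easy cases.

The closest earlier work concerns (\ref{bss}). Axiotis and Sviridenko \cite{AS} matched its optimal value using $O(\kappa k)$ variables, where $\kappa$ is a restricted condition number. They conjectured that no polynomial-time algorithm improves the linear dependence on $\kappa$. Lin, Mirrokni and Woodruff \cite{LMW} recently excluded $O(\kappa^{1-\gamma}k)$ variables for each fixed $\gamma>0$, assuming a randomized exact-volume form of the Small-Set Expansion Hypothesis.

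We prove the following for every fixed $\kappa>1$ and $0\le p<1$. All the lower bounds are strong NP-hardness results for matrices with $\kappa(A)\le\kappa$.
\begin{itemize}
\item One can compute, to any additive accuracy, a point $x$ with
\begin{equation}\label{main}
\|Ax-b\|_2^2+\frac{\lambda}{\kappa^{1-p}}\|x\|_p^p\ \le\ \min f_p .
\end{equation}
The divisor $\kappa^{1-p}$ cannot be replaced by any smaller constant (Theorems \ref{alg} and \ref{hard}).
\item The optimal value of (\ref{bss}) can be matched with $\lceil\kappa k\rceil$ variables, but not with $rk$ variables for any constant $r<\kappa$ (Theorems \ref{algbss} and \ref{hardbss}).
\item The best approximation ratio for $f_p$ is $\kappa^{(1-p)/(2-p)}$, up to an absolute constant factor (Theorems \ref{alg} and \ref{hardratio}).
\item The value of $\lambda$ at which $x=0$ becomes a global minimizer can be located within a factor $\kappa^{1-p}$ and no better. For $p>0$ the same holds for the value beyond which it is the only local minimizer (Theorem \ref{local}).
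\end{itemize}
So passing from $L_0$ to $L_p$ does give a worst-case advantage: the unavoidable loss falls from $\kappa$ to exactly $\kappa^{1-p}$. However, improving on $x=0$ is already hard for nearly orthogonal designs.

The first result holds for other penalties too. By a \emph{penalty} we mean a fixed concave nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. A jump at $0$ is allowed. For computation we assume that the graph of $\phi$ is semialgebraic over the rationals. With rational parameters, this includes $\lambda t^p$, the smoothed penalty $\lambda((t+\epsilon)^p-\epsilon^p)$, SCAD, MCP and capped $L_1$. For $r\ge1$ put
\begin{equation}\label{Fr}
F_r(x):=\|Ax-b\|_2^2+\frac1r\sum_{i=1}^n\phi(r|x_i|).
\end{equation}
Then $F_1$ is the original objective, and $F_r$ is nonincreasing in $r$. For $\phi(t)=\lambda t^p$, it is $f_p$ with $\lambda$ replaced by $\lambda/r^{1-p}$. Unless P$=$NP, for every nonlinear penalty the least $r$ for which $F_r(x)\le\min F_1$ can be achieved efficiently is $r=\kappa$.

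Section 2 gives the algorithms, which also apply to underdetermined systems under a restricted eigenvalue condition. Section 3 proves the lower bounds. They rest on a new gap theorem: it is NP-hard to tell whether a subspace contains a nonzero $0$-$1$ vector or is almost orthogonal to all such vectors, of every density. Section 4 treats the choice of $\lambda$ and local minimizers.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\ell(x)=\|Ax-b\|^2$, and $\one$ is the all-ones vector. We set $0^0=0$. The data are rational and $p$ is a fixed rational number. ``Strongly NP-hard'' means NP-hard with all numerators and denominators bounded by a polynomial in $n$.

\section{Choosing the penalty for tractability}

We are given rational numbers $\rho>0$ and $\kappa\ge1$ for which one of the following conditions holds.
\begin{description}
\item[(C1)] $\rho\|v\|^2\le\|Av\|^2\le\kappa\rho\|v\|^2$ for all $v$. In this case let $\mathcal X=R^n$.
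\item[(C2)] For given $k\ge1$ and $\epsilon>0$, with $s:=k+\lceil\kappa^2k/\epsilon^2\rceil\le n/2$,
\[
\|Av\|^2\ge(1+\epsilon)\rho\|v\|^2\ \mbox{ if }\|v\|_0\le2s,\qquad
\|Av\|^2\le\kappa\rho\|v\|^2\ \mbox{ if }\|v\|_0\le2 .
\]
In this case let $\mathcal X=\{x:\|x\|_0\le k\}$.
\end{description}
Condition (C2) allows $m<n$. In this section, ``polynomial time'' means deterministic time polynomial in the input length and $\log(1/\eta)$, where $\eta\in(0,1)$ is the accuracy. The weight $\lambda$ may be part of the input.

\begin{theorem}\label{alg}
Assume (C1) or (C2). Each of the following can be computed in polynomial time.
\begin{description}
\item{(1)} For any penalty, a point $x$ with $F_\kappa(x)\le\min_{\mathcal X}F_1+\eta$.
\item{(2)} For problem (\ref{pp}), a point $x$ with $f_p(x)\le\kappa^{(1-p)/(2-p)}\min_{\mathcal X}f_p+\eta$.
\end{description}
\end{theorem}

We move the curvature $\rho$ from the loss to the penalty, take a convex envelope, and round. For $p=0$ the relaxation is the known perspective relaxation \cite{DCL,PWE}. The rounding refines Maurey's averaging argument \cite{Pisier}.

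Let $\bar h$ be the convex envelope of $h(t)=\rho t^2+\phi(t)$ on $[0,\infty)$, and set
\[
\psi(t)=\bar h(t)-\rho t^2,\qquad \Phi(y)=\ell(y)+\sum_i\psi(|y_i|).
\]
Then $0\le\psi\le\phi$, and $\bar h(|t|)$ is convex on $R$. Since $h$ is lower semicontinuous and superlinear, its envelope is attained by convex combinations of two points. Thus for $y\ge0$ there are $0\le t_0\le y\le t_1$ and $z\in[0,1]$ such that
\begin{equation}\label{two}
y=(1-z)t_0+zt_1,\qquad
\psi(y)=\rho z(1-z)(t_1-t_0)^2+(1-z)\phi(t_0)+z\phi(t_1).
\end{equation}

\begin{lemma}\label{round}
For $y\in R$ and $r\ge1$ there is a random variable $X$, taking at most two values, with
\[
\E X=y,\qquad r\rho\Var X+\frac1r\,\E\,\phi(r|X|)\le\psi(|y|).
\]
\end{lemma}

\begin{proof}
Take $X=0$ if $y=0$. By symmetry we may now assume $y>0$. Use (\ref{two}) and put $\nu=1-z+rz\in[1,r]$. Let $X=t_0$ with probability $(1-z)/\nu$, and $X=t_0+\nu(t_1-t_0)/r$ with probability $rz/\nu$. Then $\E X=y$ and $r\Var X=z(1-z)(t_1-t_0)^2$.

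The larger value of $rX$ is $T=\nu t_1+(r-\nu)t_0\ge t_1$. Because $\phi(t)/t$ is nonincreasing,
\[
\phi(rt_0)\le r\phi(t_0),\qquad
\phi(T)\le T\phi(t_1)/t_1\le\nu\phi(t_1)+(r-\nu)\phi(t_0).
\]
Therefore
\[
\frac1r\,\E\,\phi(rX)\le\frac{1-z+z(r-\nu)}{\nu}\,\phi(t_0)+z\phi(t_1)=(1-z)\phi(t_0)+z\phi(t_1).
\]
Adding the variance term and using (\ref{two}) gives the claim.
\end{proof}

The quantities $\psi(y)$, $t_0$ and $t_1$ are defined by formulas of fixed size over the reals, so they can be approximated in polynomial time \cite{BPR}. To work with rationals, round $t_0$ down, keeping it nonnegative, round $t_1$ up, and recompute $z$. By concavity, the sum of the last two terms of (\ref{two}) does not increase. The first term equals $\rho(y-t_0)(t_1-y)$, and its change is controlled by the precision.

\begin{lemma}\label{relax}
Under (C1) or (C2), a point $y$ with $\Phi(y)\le\min_{\mathcal X}F_1+\eta$ can be computed in polynomial time. Under (C2) it has at most $s$ nonzero entries.
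\end{lemma}

\begin{proof}
We have $\Phi\le F_1$ and $\Phi(y)=(\ell(y)-\rho\|y\|^2)+\sum_i\bar h(|y_i|)$. Under (C1) this function is convex, and $\Phi(y)\le\Phi(0)$ implies $\|y\|\le2\|b\|/\sqrt\rho$. So the ellipsoid method \cite{GLS} applies.

Under (C2) we use an exchange argument of the kind in \cite{SSZ}. First we check that $\psi$ is concave. At a point $t>0$ with $\psi(t)=\phi(t)$, a supporting line of $\phi$ supports $\psi$ from above. Near any other point $t>0$, $\bar h$ is affine. So the continuous function $\psi$ has a local upper supporting line everywhere, and it is concave. As $\psi(t)+\rho t^2$ is convex, $\psi$ is differentiable on $(0,\infty)$ and $\psi'(0^+)$ is finite.

For $|S|=s$ let $v(S)$ be the minimum of $\Phi$ over vectors supported in $S$. This is a convex problem. Let $y$ attain the minimum, let $j\in S$ minimize $|y_j|$, and let $i\notin S$ maximize $|\partial_i\ell(y)|$. Put
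\[
\gamma=\max\{0,\ |\partial_i\ell(y)|-\psi'(0^+)\}.
\]
Set coordinate $j$ to zero, and move coordinate $i$ by $t=\gamma/(2\kappa\rho)$ against the sign of $\partial_i\ell(y)$. Stationarity and concavity give $-y_j\partial_j\ell(y)-\psi(|y_j|)\le0$. Also $\psi(t)\le\psi'(0^+)t$. Hence $S'=(S\setminus\{j\})\cup\{i\}$ satisfies
\begin{equation}\label{swap}
v(S)-v(S')\ge\gamma t-\kappa\rho(t^2+y_j^2)=\frac{\gamma^2}{4\kappa\rho}-\kappa\rho y_j^2 .
\end{equation}

Let $x^*$ minimize $F_1$ on $\mathcal X$. On the coordinates in $S\cup\mbox{support}(x^*)$, the function $\Phi-\epsilon\rho\|\cdot\|^2$ is convex. There $\Phi$ has a subgradient at $y$ that vanishes on $S$ and has all other entries in $[-\gamma,\gamma]$. Thus
\[
v(S)-\Phi(x^*)\le\gamma\sum_{l\notin S}|x^*_l|-\epsilon\rho\|x^*-y\|^2
\le\frac{k\gamma^2}{4\epsilon\rho}-\epsilon\rho(s-k)y_j^2 .
\]
Multiply by $\epsilon/(\kappa k)$ and use $s-k\ge\kappa^2k/\epsilon^2$. Comparison with (\ref{swap}) gives
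\[
v(S)-v(S')\ge\frac{\epsilon}{\kappa k}\,\bigl(v(S)-\Phi(x^*)\bigr).
\]
Condition (C2) forces $\kappa>\epsilon$, so $\kappa k/\epsilon\le s\le n$. Start from any $S$, and repeatedly move to the best set among $S$ and its single exchanges. The initial gap is at most $\|b\|^2$. So $O(n\log(2+\|b\|^2/\eta))$ rounds suffice, with values computed to accuracy $\eta/(8n)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{alg}.}
(1) Start at the point $y$ of Lemma \ref{relax} and treat the coordinates in turn. For coordinate $i$, take $X$ from Lemma \ref{round} with mean $y_i$ and $r=\kappa$. Substituting $X$ for $y_i$ raises the expectation of $\ell$ by $\|Ae_i\|^2\Var X\le\kappa\rho\Var X$. So one of the two values $x_i$ of $X$ satisfies
\[
\ell(\mbox{new point})+\phi(\kappa|x_i|)/\kappa\le\ell(\mbox{old point})+\psi(|y_i|).
\]
Choose that value. Summing over $i$ gives $F_\kappa(x)\le\Phi(y)$.

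(2) Use $r=\kappa^{1/(2-p)}$. Multiplying the inequality of Lemma \ref{round} by $r^{1-p}$ gives
\[
\kappa\rho\Var X+\lambda\E|X|^p\le r^{1-p}\psi(|y_i|).
\]
The same procedure now yields $f_p(x)\le\ell(y)+r^{1-p}\sum_i\psi(|y_i|)\le r^{1-p}\Phi(y)$.

In both parts, polynomially many bits of precision keep the total error below $\eta$. $\Box$

\medskip
\noindent{\bf Remark 1} For $0<p<1$, \cite[Theorem 1]{CGWY} gives an explicit $\beta(k)$ such that all global minimizers of (\ref{pp}) have fewer than $k$ nonzero entries when $\lambda\ge\beta(k)$. For such $\lambda$, Theorem \ref{alg} competes with the global optimum under (C2) as well.

\medskip
The next theorem treats the cardinality constraint. Its last step is pipage rounding \cite{AgS}.

\begin{theorem}\label{algbss}
Assume (C1) or (C2), and let $\ell^*$ be the optimal value of (\ref{bss}), where $1\le k\le n$. A point $x$ with $\ell(x)\le\ell^*+\eta$ and $\|x\|_0\le\lceil\kappa k\rceil$ can be computed in polynomial time.
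\end{theorem}

\begin{proof}
It is enough to reach error $2\eta$. For $z\in[0,1]^n$, with the convention $0/0=0$, let
\[
Q(y,z)=\ell(y)-\rho\|y\|^2+\rho\sum_i y_i^2/z_i .
\]
This function is jointly convex under (C1). Under (C2) it is jointly convex when $y$ is confined to any $2s$ coordinates.

For $\phi(t)=\lambda t^0$ and $t>0$ we have $\psi(t)=\min_{0<z\le1}\{\rho t^2(1/z-1)+\lambda z\}$. So for each $\lambda>0$, Lemma \ref{relax} provides a pair with
\begin{equation}\label{lag}
Q(y,z)+\lambda(\one^Tz-k)\le\ell^*+\eta .
\end{equation}
We claim that a pair with $\one^Tz\le k$ and $Q\le\ell^*+2\eta$ can be found. If the pair for $\lambda=\eta/k$ has $\one^Tz\le k$, we take it. Otherwise, note that $(0,0)$ satisfies (\ref{lag}) for $\lambda\ge\|b\|^2/k$. Bisection then gives two values of $\lambda$ within $\eta/n$ of each other, whose pairs have $\one^Tz>k$ and $\one^Tz\le k$. Both pairs satisfy (\ref{lag}) for the first value, with error $2\eta$. Their convex combination with $\one^Tz=k$ proves the claim.

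Discard the coordinates with $z_i=0$. Put $q_i=\kappa z_i/(1-z_i+\kappa z_i)$ and $c_i=y_i/q_i$. Then $q_i\in(0,1]$ and $\sum_iq_i\le\kappa k$. With $c$ fixed, consider
\[
\Psi(q)=\ell\bigl((c_iq_i)_i\bigr)+\kappa\rho\sum_ic_i^2q_i(1-q_i).
\]
At the initial $q$ it equals $Q(y,z)$. By the upper bound on $\|Av\|$, it is concave along every direction with at most two nonzero entries. While two coordinates $q_i,q_j$ are fractional, move along $\pm(e_i-e_j)$ to the better endpoint in the unit cube. If one fractional coordinate remains, move it to the better of $0$ and $1$. The value of $\Psi$ never increases. The final $q$ has at most $\lceil\kappa k\rceil$ ones, and $x=(c_iq_i)_i$ has $\ell(x)=\Psi(q)$.
\end{proof}

The sharp constant has a cost in the underdetermined case. Condition (C2) involves supports of size $O(\kappa^2k/\epsilon^2)$, whereas \cite{AS} needs only supports of size $O(\kappa k)$.

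\medskip
\noindent{\bf Example 2.1} Let $p=1/2$, $\lambda=2$, $\rho=1$ and $\kappa=4$. Then $\psi(t)=3t-t^2$ on $[0,1]$ and $\psi(t)=2\sqrt t$ for $t\ge1$. A coordinate $y_i=1/3$ is rounded to $0$ or $1/2$. Theorem \ref{alg} reaches the optimal value with the penalty halved, and it approximates $f_{1/2}$ within a factor $4^{1/3}$. For $p=0$ and the same design, these two factors are $4$ and $2$.

\medskip
These algorithms use very little information about $A$, so one might expect a stronger relaxation to give better constants. The next section shows that no polynomial-time method does, unless P$=$NP.

\section{Any factor below $\kappa$ is strongly NP-hard}

\begin{theorem}\label{hard}
Fix a penalty that is not linear on $[0,\infty)$, and fix $1\le r<\kappa$. There is $\epsilon_0>0$ such that, for square matrices with $\kappa(A)\le\kappa$, it is strongly NP-hard to distinguish between:
\begin{description}
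\item{(yes)} $\min F_1\le\|b\|^2-\epsilon_0n$;
\item{(no)} $F_r(x)>\|b\|^2$ for every $x\ne0$.
\end{description}
Hence, unless P$=$NP, no polynomial-time algorithm always finds $x$ with $F_r(x)\le\min F_1+1$. In particular, the divisor $\kappa^{1-p}$ in (\ref{main}) is optimal.
\end{theorem}

We will take $A^TA$ to have a small eigenvalue on a subspace $V$ and an eigenvalue almost $\kappa$ times larger on $V^\perp$. Three lemmas prepare the proof.

The source of hardness is label cover. A \emph{game} is a bipartite multigraph whose left vertices all have the same degree. Each side has a label set, and each edge $e$ carries a map $\pi_e$ from left labels to right labels. Labelings $\sigma,\tau$ of the two sides \emph{satisfy} $e=(u,w)$ if $\pi_e(\sigma(u))=\tau(w)$. We use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz}.
\begin{quote}
For every $\zeta>0$, with label sets of size depending only on $\zeta$, it is NP-hard to distinguish games in which all edges can be satisfied from games in which at most a fraction $\zeta$ can.
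\end{quote}

The first lemma turns a game into a subspace. The smoothing step is due to Khot \cite{Khot}. The subspace and the decoding of large entries follow \cite{GRSW,BRS}. We need a conclusion that also covers vectors concentrated on very few vertices. For this we first bound the norm of an operator attached to the game, a viewpoint used in \cite{DS}.

\begin{lemma}\label{subspace}
For every $\delta>0$ there is a finite set $\Sigma$ for which the following is NP-hard. Given a rational subspace $U$ of vectors $y=(y_v)_{v\in\mathcal V}$, $y_v\in R^\Sigma$, distinguish between:
\begin{description}
\item{(yes)} for some $y\in U$, every $y_v$ is a standard basis vector;
\item{(no)} every $y\in U$ satisfies $\sum_v\|y_v\|_\infty^2\le\delta\sum_v\|y_v\|^2$.
\end{description}
\end{lemma}

\begin{proof}
Choose $\gamma$ with $1/\gamma$ an integer and $48\gamma^2\le\delta$. Let $N=2\gamma^{-6}$, and start with a game $\Gamma_0$ for $\zeta=1/N$. In any game, expectations refer to a uniformly random edge $e=(u,w)$, and $|\chi|_2$ denotes the root mean square of a function $\chi$ on one side. For $\chi\ge0$ on the right vertices, define
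\[
(T_{\sigma,\tau}\chi)(u)=\E\bigl[\chi(w)\,1\{\pi_e(\sigma(u))=\tau(w)\}\mid u\bigr].
\]

\emph{Step 1: an operator bound.} The game $\Gamma_1$ has the same right side as $\Gamma_0$. Its left vertices and left labels are $N$-tuples of those of $\Gamma_0$. An edge at $(u_1,\dots,u_N)$ consists of an index $i$ and an edge $e=(u_i,w)$ of $\Gamma_0$. It leads to $w$ and maps $(a_1,\dots,a_N)$ to $\pi_e(a_i)$. We claim that in the no case all labelings of $\Gamma_1$ satisfy
\begin{equation}\label{op}
|T_{\sigma,\tau}\chi|_2\le\gamma^3|\chi|_2 .
\end{equation}
In $\Gamma_0$, put $\hat\chi(u)=\max_a\E[\chi(w)1\{\pi_e(a)=\tau(w)\}\mid u]$. The maximizing labels form a labeling, so Cauchy--Schwarz gives $\E\hat\chi\le N^{-1/2}|\chi|_2$. Also $|\hat\chi|_2\le|\chi|_2$. In $\Gamma_1$ we have $T_{\sigma,\tau}\chi\le\frac1N\sum_i\hat\chi(u_i)$, and the $u_i$ are independent. Hence
\[
|T_{\sigma,\tau}\chi|_2^2\le(\E\hat\chi)^2+|\hat\chi|_2^2/N\le2|\chi|_2^2/N,
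\]
which is (\ref{op}).

\emph{Step 2: smoothing.} Let $d$ be the number of left labels of $\Gamma_1$, and let $M=d^5\gamma^{-4}$. The left vertex set $\mathcal V$ and the left label set $\Sigma$ of the game $\Gamma_2$ consist of $M$-tuples of those of $\Gamma_1$. An edge at $v=(v_1,\dots,v_M)$ consists of an index $i$ and an edge $e=(v_i,w)$ of $\Gamma_1$. It leads to the right vertex $t=(i,(v_j)_{j\ne i},w)$. Its map applies $\pi_e$ to component $i$ and copies the other components.

Every fiber of such a map has at most $d$ elements. A random edge at $v$ merges two given distinct labels with probability at most $1/M$. Fixing $i$ and $(v_j)_{j\ne i}$ leaves a copy of $\Gamma_1$. So by Jensen's inequality, (\ref{op}) also holds for $\Gamma_2$ in the no case.

\emph{Step 3: the subspace.} For an edge $e=(v,t)$ of $\Gamma_2$, let $\pi_ey_v$ be the vector obtained by summing $y_v$ over each fiber of $\pi_e$. Let $U$ consist of all $y$ for which $\pi_ey_v$ depends only on $t$, and call this common vector $y_t$. The construction has polynomial size. In the yes case, a labeling that satisfies $\Gamma_0$ extends componentwise to $\Gamma_2$, and its indicator vector lies in $U$.

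\emph{Step 4: the no case.} Let $y\in U$. Call a label $a$ \emph{heavy} at $v$ if $|y_v(a)|>\gamma\|y_v\|/d$. There are at most $d^2/\gamma^2$ such labels. Call an edge at $v$ \emph{good} if it merges no two of them. A random edge at $v$ fails to be good with probability at most $d^4/(2\gamma^4M)=1/(2d)$.

On a good edge $(v,t)$ each fiber has at most one heavy label. So for every right label $a'$,
\begin{equation}\label{fiber}
\Bigl|\,|y_t(a')|-\max_{a:\,\pi_e(a)=a'}|y_v(a)|\,\Bigr|\le\gamma\|y_v\|,
\end{equation}
where an empty maximum is $0$. Put $\chi(t)=\|y_t\|_\infty$. Then $\chi(t)^2\le4\|y_v\|^2$ on good edges, and $\chi(t)^2\le d\|y_v\|^2$ on all edges. Thus $|\chi|_2^2\le\frac92\E\|y_v\|^2$.

Let $\sigma(v)$ maximize $|y_v(\cdot)|$. With $K=\gamma^{-2}$, let $\tau_1(t),\dots,\tau_K(t)$ be the labels with the $K$ largest values of $|y_t(\cdot)|$, with repetitions if there are too few labels. Set $h(v)=\|y_v\|_\infty$ if $\|y_v\|_\infty>4\gamma\|y_v\|$, and $h(v)=0$ otherwise.

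Suppose that $h(v)>0$ and $e=(v,t)$ is good. By (\ref{fiber}),
\[
|y_t(\pi_e(\sigma(v)))|\ge\tfrac34h(v)>2\gamma\|y_v\| .
\]
Again by (\ref{fiber}), at most $K$ entries of $y_t$ exceed $2\gamma\|y_v\|$ in absolute value. So $\pi_e(\sigma(v))$ is one of the $\tau_j(t)$, and $\chi(t)\ge\frac34h(v)$. At least half of the edges at $v$ are good, and therefore $h\le\frac83\sum_jT_{\sigma,\tau_j}\chi$. Now (\ref{op}) gives $|h|_2\le\frac83\gamma|\chi|_2$. Finally,
\[
\E\|y_v\|_\infty^2\le16\gamma^2\E\|y_v\|^2+|h|_2^2\le48\gamma^2\E\|y_v\|^2 .
\]
Since $v$ is uniform on $\mathcal V$, this proves the lemma.
\end{proof}

Lemma \ref{subspace} is not enough for a penalized problem, where supports of all sizes compete. The positive entries of a dense vector in $U$ may define a $0$-$1$ vector that correlates well with $U$. We prevent this by encoding each $y_v$ at many densities at once. A basis vector will produce entries of a single size. A vector with no dominant entry will spread its Euclidean mass over many sizes.

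For $z$ with $1/z$ an integer at least $2$, and $y\in R^\Sigma$, define
\[
(B_zy)(\omega)=\sum_{a\in\Sigma}y(a)\,\bigl(1\{\omega_a=1\}-z\bigr),\qquad\omega\in\{1,\dots,1/z\}^\Sigma .
\]
If $y$ is a standard basis vector, then $B_zy+z\one$ is a $0$-$1$ vector of density $z$. For uniform $\omega$, the variable $X=(B_zy)(\omega)$ is a sum of independent terms. Thus $\E X=0$, $\E X^2=z(1-z)\|y\|^2$ and $\E X^4\le3z^2\|y\|^4+z\|y\|_\infty^2\|y\|^2$. Call $y$ \emph{$z$-spread} if $\|y\|_\infty^2\le z\|y\|^2$. In that case
\begin{equation}\label{four}
\E X^4\le4z^2\|y\|^4 .
\end{equation}

\begin{lemma}\label{flat}
For every $\delta>0$ the following is NP-hard. Given an integer $k\ge1$ and a rational subspace $V\subseteq R^n$ with orthogonal projector $P$, distinguish between:
\begin{description}
\item{(yes)} $V$ contains a vector $\xi\in\{0,1\}^n$ with exactly $k$ ones;
\item{(no)} $\|Px\|^2\le\delta\|x\|_1\|x\|_\infty$ for all $x\in R^n$.
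\end{description}
Moreover, $k/n$ depends only on $\delta$, and $n$ may be assumed to exceed any constant.
\end{lemma}

\begin{proof}
Let $J=\lceil88/\delta\rceil$. For $j=1,\dots,2J$ put $z_j=4^{-j}$ and $\alpha_j=\min\{1,4^{j-J}\}$. Take $U$ from Lemma \ref{subspace} with parameter $z_{2J}/J$, and let $D$ be a sufficiently large constant power of $4$. Give each pair $(v,j)$ a block of $D\alpha_j/z_j$ coordinates. For $y\in U$, let $w(y)$ list on this block the entries of $B_{z_j}y_v$, each repeated equally often. Let $u$ equal $z_j$ on every block $(v,j)$. Each block of $w(y)$ has mean zero, so $u$ is orthogonal to $w(U)$. Define
\[
V=w(U)\oplus\mbox{span}(u).
\]
In the yes case, $w(y)+u$ is a $0$-$1$ vector with $k=|\mathcal V|D\sum_j\alpha_j$ ones.

In the no case, we claim that $w=u$ and every $w\in w(U)$ satisfy
\begin{equation}\label{weak}
\theta\sum_{i:\,|w_i|>\theta}|w_i|\le\frac{11}{J}\|w\|^2\qquad\mbox{for all }\theta>0 .
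\end{equation}
For $u$, note that $\alpha_jz_j=4^{-\max\{j,J\}}$. Each vertex contributes at least $DJ4^{-J}$ to $\|u\|^2$. Its contribution to the left side is
\[
D\sum_{j:\,z_j>\theta}\alpha_jz_j\frac{\theta}{z_j}\le\frac43D4^{-J}.
\]
So (\ref{weak}) holds for $u$.

Now let $w=w(y)$. Vertex $v$ contributes $C\|y_v\|^2$ to $\|w\|^2$, where $C=D\sum_j\alpha_j(1-z_j)\ge\frac34DJ$. By Lemma \ref{subspace}, the vertices at which $y_v$ is not $z_{2J}$-spread carry at most $\|w\|^2/J$ of this sum. Their contribution to the left side of (\ref{weak}) is no larger.

Consider any other vertex with $y_v\ne0$, and put $s_j=2^{-j}\|y_v\|$. On block $(v,j)$ we have $\E|X|\le s_j$, and $\E X^4\le4s_j^4$ by (\ref{four}). So this block contributes at most
\[
\frac{D}{z_j}\min\Bigl\{\theta s_j,\frac{4s_j^4}{\theta^2}\Bigr\}
=D\|y_v\|^2\min\Bigl\{\frac{\theta}{s_j},\frac{4s_j^2}{\theta^2}\Bigr\}.
\]
Use the first term when $s_j>\theta$ and the second otherwise. The two geometric series sum to at most $2+\frac{16}3<\frac{15}2$. Hence $v$ contributes at most $(10/J)C\|y_v\|^2$, and (\ref{weak}) follows.

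If a unit vector $w$ satisfies (\ref{weak}), then $|x^Tw|\le\theta\|x\|_1+11\|x\|_\infty/(J\theta)$ for all $\theta>0$. Optimizing $\theta$ gives $(x^Tw)^2\le(44/J)\|x\|_1\|x\|_\infty$. Apply this in each of the two orthogonal summands of $V$ and add the results.
\end{proof}

We now pass to regression data. Write
\[
G=A^TA,\qquad g=2A^Tb,\qquad\mbox{so that}\qquad \ell(x)-\|b\|^2=x^TGx-g^Tx .
\]

\begin{lemma}\label{design}
Fix rational constants $\rho,c>0$, $0<\epsilon<1$ and $\kappa_0\in(1,\kappa)$. For small enough $\delta$, an instance of Lemma \ref{flat} can be transformed in polynomial time into $A\in R^{n\times n}$ and $b\in R^n$, with polynomially bounded numerators and denominators, such that
\[
\kappa(A)\le\kappa,\qquad G\succeq(\rho-n^{-2})I,\qquad\|g-c\one\|\le n^{-2}\le\epsilon .
\]
In the yes case, $\|G\xi-\rho\xi\|\le n^{-3/2}$. In the no case, for all $x$,
\begin{equation}\label{sep}
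x^TGx\ge\sum_i|x_i|\,\min\{\kappa_0\rho|x_i|-\epsilon,\ c+1\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A_0=\sqrt\rho\,(P+\sqrt{\kappa_0}(I-P))$ and $b_0=\frac c2A_0^{-1}\one$. Then $2A_0^Tb_0=c\one$ and
\[
G_0:=A_0^TA_0=\rho\bigl(\kappa_0I-(\kappa_0-1)P\bigr).
\]
Obtain $A$ and $b$ by rounding all entries to multiples of $n^{-5}$. For large $n$, both $\|G-G_0\|$ and $\|g-c\one\|$ are at most $n^{-2}$. The eigenvalues of $G_0$ lie in $[\rho,\kappa_0\rho]$, and $G_0\xi=\rho\xi$ in the yes case. This gives every assertion except (\ref{sep}).

Let $L=4(c+1)/\rho$. Write $x=x'+x''$, where $x'$ holds the entries of absolute value at most $L$ and $x''$ holds the others. In the no case,
\[
\|Px\|^2\le(\|Px'\|+\|x''\|)^2\le(1+2\kappa_0)\delta L\|x'\|_1+\Bigl(1+\frac1{2\kappa_0}\Bigr)\|x''\|^2 .
\]
Consequently
\[
x^TG_0x\ge\kappa_0\rho\|x'\|^2-2\rho\kappa_0^2\delta L\|x'\|_1+\frac\rho2\|x''\|^2 .
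\]
Replacing $G_0$ by $G$ costs at most $n^{-2}(L\|x'\|_1+\|x''\|^2)$. So for small $\delta$ and large $n$,
\[
x^TGx\ge\kappa_0\rho\|x'\|^2-\epsilon\|x'\|_1+\frac\rho4\|x''\|^2 .
\]
The last term is at least $(c+1)\|x''\|_1$, which gives (\ref{sep}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{hard}.}
For $a>0$ let $\mu(a)=\inf_{t>0}\{at+\phi(t)/t\}$. The function $\phi(t)/t$ is nonincreasing and not constant. So we can fix a small rational $\rho>0$ with $\mu(\kappa\rho)<\lim_{t\downarrow0}\phi(t)/t$, where the limit may be infinite. For $0<a\le\kappa\rho$ the infimum is then attained at a positive $t$. It follows that $\mu$ is strictly increasing on this interval. Choose rationals $\kappa_0\in(r,\kappa)$, $c$ and $\epsilon\in(0,1)$ with
\[
\mu(\rho)<c<c+2\epsilon<\mu(\kappa_0\rho/r),
\]
and apply Lemma \ref{design}.

In the yes case, let $t$ attain $\mu(\rho)$. Then
\[
F_1(t\xi)-\|b\|^2=kt(\mu(\rho)-c)+o(1).
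\]
Since $k/n$ is a positive constant, this is at most $-\epsilon_0n$ for some constant $\epsilon_0>0$.

In the no case, note that $\kappa_0\rho t+\phi(rt)/(rt)\ge\mu(\kappa_0\rho/r)$ for every $t>0$. With (\ref{sep}) and $|g_i|\le c+\epsilon$, this gives
\[
F_r(x)-\|b\|^2\ge\|x\|_1\min\{\mu(\kappa_0\rho/r)-c-2\epsilon,\ 1-\epsilon\}>0\qquad(x\ne0).
\]
For large $n$, evaluating $F_r$ at any point with $F_r(x)\le\min F_1+1$ tells the two cases apart. $\Box$

\medskip
The same designs settle the subset selection problem.

\begin{theorem}\label{hardbss}
Fix $1\le r<\kappa$. For square matrices with $\kappa(A)\le\kappa$, it is strongly NP-hard to find $x$ with $\|x\|_0\le rk$ and $\ell(x)\le\ell^*+1$, where $\ell^*$ is the optimal value of (\ref{bss}).
\end{theorem}

\begin{proof}
Apply Lemma \ref{design} with $\rho=1$, $c=2$, and with $\kappa_0,\epsilon$ such that $r':=r(1+\epsilon)^2/\kappa_0<1$. In the yes case, $\ell^*\le\ell(\xi)=\|b\|^2-k+o(1)$. In the no case, (\ref{sep}) gives
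\[
\ell(x)-\|b\|^2\ge\sum_i\min\{\kappa_0x_i^2-2(1+\epsilon)|x_i|,\ 0\}\ge-\frac{(1+\epsilon)^2}{\kappa_0}\|x\|_0 .
\]
This is at least $-r'k$ when $\|x\|_0\le rk$. The gap $(1-r')k$ exceeds $2$ for large $n$.
\end{proof}

\noindent{\bf Remark 2} Every restricted condition number of $A$ is at most $\kappa(A)$. So Theorem \ref{hardbss} excludes every support bound of the form $o(\kappa)k$ in the setting of \cite{AS,LMW}. For randomized algorithms, the assumption P$\ne$NP is replaced by NP$\not\subseteq$BPP.

\medskip
Next we show that part (2) of Theorem \ref{alg} has the right order. We do not determine the best constant factor here.

\begin{theorem}\label{hardratio}
Fix $0\le p<1$ and $\kappa>1$. Unless P$=$NP, no polynomial-time algorithm approximates $\min f_p$ within the factor $2^{-15}\kappa^{(1-p)/(2-p)}$ for all square $A$ with $\kappa(A)\le\kappa$. This holds for each fixed $\lambda>0$ and for polynomially bounded data.
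\end{theorem}

\begin{proof}
The factor is below $1$ when $\kappa<8$, so assume $\kappa\ge8$. Put $\kappa_0=\kappa/2$ and $z=1/\lfloor\kappa_0^{1/(2-p)}\rfloor$. Then $z\le1/2$ and $\kappa_0z^2\ge z^p$. Take $U$ from Lemma \ref{subspace} with $\delta=z^3/512$. Let $P$ project onto $\{(B_zy_v)_v:y\in U\}\subseteq R^n$, and set
\[
A=\sqrt\lambda\,\bigl(P+\sqrt{\kappa_0}(I-P)\bigr),\qquad b=zA\one .
\]
All minimizers have norm $O(\sqrt n)$. So rounding the data as in Lemma \ref{design} changes the optimal value by $o(1)$, and it keeps $\kappa(A)\le\kappa$. We analyze the unrounded data. With $w=P(x-z\one)$,
\begin{equation}\label{split}
f_p(x)/\lambda=\|w\|^2+\kappa_0\|x-z\one-w\|^2+\|x\|_p^p .
\end{equation}
In the yes case there is a $0$-$1$ vector $x$ of density $z$ with $x-z\one=w$. Its value in (\ref{split}) is at most $2zn$.

In the no case we show that (\ref{split}) is at least $2^{-11}z^pn$. We may assume $\|w\|^2\le n$. Write $w=(B_zy_v)_v$ with $y\in U$. The blocks where $y_v$ is not $z$-spread have total squared norm at most $\delta n/z$. They therefore contain at most $4\delta n/z^3=n/128$ entries below $-z/2$.

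On a nonzero $z$-spread block, (\ref{four}) gives $\E X^4\le16(\E X^2)^2$. H\"older's inequality then gives $(\E|X|)^2\ge\E X^2/16$. Since $\E X=0$, we also have $(\E|X|)^2\le4\Pr(X>0)\E X^2$. So at least $1/64$ of the entries of the block are nonnegative, and this is also true of a zero block.

Altogether, at least $n/128$ coordinates have $z+w_i\ge z/2$. For each of them, either $|x_i|\ge z/4$ or $|x_i-z-w_i|\ge z/4$. Either alternative contributes at least $z^p/16$ to (\ref{split}), which proves the bound. The ratio between the two cases is at least $2^{-12}z^{p-1}\ge2^{-14}\kappa^{(1-p)/(2-p)}$.
\end{proof}

\section{Bounds on $\lambda$ for nonzero minimizers}

A user of (\ref{pp}) must choose $\lambda$ small enough to avoid the zero solution. The bound $\beta(1)$ of \cite{CGWY} identifies values of $\lambda$ that are too large. We now determine how accurately the transition can be located. Assume $A^Tb\ne0$, and define
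\begin{align*}
\lambda_{\rm glob}&=\sup\{\lambda:\ x=0\mbox{ is not a global minimizer of (\ref{pp})}\},\\
\lambda_{\rm loc}&=\sup\{\lambda:\ \mbox{problem (\ref{pp}) has a nonzero local minimizer}\}.
\end{align*}
The second quantity is considered only for $0<p<1$. For $a,c>0$ let
\[
\Lambda(a,c)=\max_{t>0}\{ct^{1-p}-at^{2-p}\}=\frac{(1-p)^{1-p}}{(2-p)^{2-p}}\cdot\frac{c^{2-p}}{a^{1-p}} .
\]

\begin{theorem}\label{local}
Fix $\kappa>1$.
\begin{description}
\item{(1)} Under (C1), with $c=2\|A^Tb\|_\infty$,
\[
\Lambda(\kappa\rho,c)\le\lambda_{\rm glob}\le\Lambda(\rho,c),\qquad
\Lambda(2\kappa\rho,c)\le p\lambda_{\rm loc}\le\Lambda(2\rho,c).
\]
In each case the two bounds have ratio $\kappa^{1-p}$.
\item{(2)} Let $1\le K<\kappa^{1-p}$. For matrices with $\kappa(A)\le\kappa$, it is strongly NP-hard to find an interval $[L,KL]$ containing $\lambda_{\rm glob}$, and likewise for $\lambda_{\rm loc}$.
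\item{(3)} Fix $0<p<1$ and $\lambda>0$. For matrices with $\kappa(A)\le\kappa$, it is strongly NP-hard to decide whether (\ref{pp}) has a nonzero local minimizer.
\end{description}
\end{theorem}

\begin{proof}
We use two facts for $0<p<1$. First, a local minimizer of $f_p$ on a coordinate subspace is a local minimizer on $R^n$, because $\lambda|t|^p$ dominates every linear function near $0$. Second, differentiating $f_p(tx)$ at $t=1$ shows that every local minimizer satisfies
\begin{equation}\label{ray}
2x^TGx-g^Tx+\lambda p\|x\|_p^p=0 .
\end{equation}

(1) We have $f_p(x)-f_p(0)\ge\sum_i(\rho x_i^2-c|x_i|+\lambda|x_i|^p)$, which is nonnegative for $\lambda\ge\Lambda(\rho,c)$. In the same way, the left side of (\ref{ray}) is positive for $x\ne0$ if $\lambda p>\Lambda(2\rho,c)$.

For the lower bounds, move along a coordinate $i$ with $|g_i|=c$, in the direction of the sign of $g_i$. The change in $f_p$ is $G_{ii}t^2-ct+\lambda t^p$, and $G_{ii}\le\kappa\rho$. This change takes a negative value if $\lambda<\Lambda(\kappa\rho,c)$. If $\lambda p<\Lambda(2\kappa\rho,c)$, its derivative takes a negative value, so it has a positive local minimizer.

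(2) and (3). The assertion on $\lambda_{\rm glob}$ follows from Theorem \ref{hard} with $K<r^{1-p}$. Indeed, $\lambda_{\rm glob}\ge\lambda$ in the yes case and $\lambda_{\rm glob}\le\lambda/r^{1-p}$ in the no case.

For local minimizers, fix $\lambda$ and take $\rho=1$. Since $K<\kappa^{1-p}$, we can choose rationals $\kappa_0\in(1,\kappa)$, $c>0$ and $\epsilon\in(0,1)$ with
\[
K\Lambda(2\kappa_0,c+3\epsilon)<\lambda p<\Lambda(2,c).
\]
Apply Lemma \ref{design}.

In the no case, consider a weight $\lambda'$ with $\lambda'p>\Lambda(2\kappa_0,c+3\epsilon)$. By (\ref{sep}), the left side of (\ref{ray}) for this weight is at least
\[
\sum_{i:\,x_i\ne0}|x_i|\,\min\{2\kappa_0|x_i|+\lambda'p|x_i|^{p-1}-c-3\epsilon,\ 1\}.
\]
This is positive for $x\ne0$. Hence $\lambda_{\rm loc}<\lambda/K$.

In the yes case, the strictly convex function $e(t)=2t+\lambda pt^{p-1}-c$ takes a negative value. Let $t^*$ be its larger root, so that $e'(t^*)>0$. Restrict $f_p$ to the support of $\xi$. By Lemma \ref{design}, its gradient at $t^*\xi$ has norm $O(n^{-3/2})$. Its Hessian is at least $\frac12e'(t^*)I$ on a ball about $t^*\xi$ whose radius is smaller than $t^*$ and independent of $n$. For large $n$, this ball therefore contains a local minimizer in its interior. That point is a nonzero local minimizer of (\ref{pp}) for the weight $\lambda$, so $\lambda_{\rm loc}\ge\lambda$. This proves both assertions.
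\end{proof}

Part (3) has no analogue at either end of the range of $p$. For $p=0$, a nonzero least squares fit on one column is already a local minimizer. For $p=1$, a nonzero minimizer exists exactly when $\lambda<2\|A^Tb\|_\infty$. For $0<p<1$, settling for a nonzero local minimizer does not remove the hardness, however close the design is to orthogonal.

\end{document}
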